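# Polynomial Time Approximation Schemes for Capacitated Lot-Sizing with a Fixed Number of Items and Echelons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximation schemes for the single-item capacitated lot-sizing problem rely on the fact that one inventory level describes the state of the system. We remove this restriction. We give a deterministic polynomial time approximation scheme for minimizing a sum of non-negative, non-decreasing functions of single variables over any totally unimodular staircase system of fixed width. All constraints are met exactly. This covers a fixed number of items that use a shared capacity at the same rate and without set-up times. It also covers serial, distribution and unit-for-unit assembly systems of fixed size, and fixed-charge flows in networks of bounded pathwidth. Capacities and costs may vary arbitrarily over time. The degree of the running time depends on the width and on the accuracy. Some dependence on the accuracy is necessary: for two items there is no fully polynomial scheme unless P = NP, and for three items the degree cannot be $o(1/\epsilon)$ under the Exponential Time Hypothesis.

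*Subject classification:* Analysis of algorithms: approximation schemes. Inventory/production: multi-item and multi-echelon capacitated lot-sizing. Programming, integer: totally unimodular staircase systems.

---

In a capacitated lot-sizing problem, known demands must be met over $T$ periods at minimum cost, and only a limited amount can be produced in each period. Most production systems have several stocks that interact, because items compete for a machine or because one item is made from others. We study systems in which the number of stocks is fixed, while the horizon and all numerical data are part of the input.

The problem is NP-hard already for one item (Florian, Lenstra and Rinnooy Kan 1980; Bitran and Yanasse 1982). Van Hoesel and Wagelmans (1997) gave the first fully polynomial approximation scheme for that case. Their dynamic program computes, for each budget, the largest inventory that the budget can buy. Chubanov, Kovalyov and Pesch (2006) showed that monotonicity of the costs suffices, and Halman et al. (2014) developed a general framework for dynamic programs with a scalar state. With two stocks, however, there is no largest inventory vector, and rounding the vector may destroy feasibility. Indeed, Halman and Nannicini (2019) exhibit dynamic programs with a two-dimensional state and oracle costs that have no polynomial time approximation scheme (PTAS).

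Van Hoesel and Wagelmans close their paper by asking how far their approach extends. They note that the multi-item problem is strongly NP-hard (Chen and Thizy 1990), but this leaves the case of a fixed number of items open. Later results concern restricted models. If the items have a joint set-up cost and no set-up costs of their own, there is a 2-approximation for constant capacities (Levi, Lodi and Sviridenko 2008) and a 10-approximation for general capacities (Li 2020). Van Hoesel et al. (2005) solve serial systems of fixed length with concave costs and a constant production capacity.

Related results exist for fixed-charge networks. Carr et al. (2000) give guarantees that depend on the size of the largest minimal cut, with stronger results for series-parallel and outerplanar graphs. Chen, Li and Liang (2025) give approximation schemes for the pure fixed-charge transportation problem with a fixed number of sources. Like the scheme of Frieze and Clarke (1984) for multidimensional knapsack, their PTAS guesses the expensive decisions and then rounds a few fractional variables. This does not carry over directly to lot-sizing, where every period adds constraints.

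We know of no earlier PTAS for two items with individual set-up costs and a time-varying shared capacity, or for two echelons with time-varying capacities. We give one scheme for these models and for every totally unimodular staircase system of fixed width. Its basis is a structural result. By spending a fraction $\epsilon$ of the cost on spare capacity, we can ensure that each quantity the dynamic program needs is close to one of polynomially many computable numbers. Here closeness is measured against the slack that is available to absorb the error.

Section 1 defines the model. Section 2 describes the dynamic program, Section 3 proves the structural result, and Section 4 combines the two. Section 5 treats the lot-sizing models and the lower bounds, and Section 6 lists open questions.

## 1 Problem definition

Let $A$ be an $m\times n$ matrix without zero rows, with columns $A_1,\dots,A_n$. The *span* of a row is the interval of columns from its first non-zero entry to its last. The *width* of $A$, denoted by $k$, is the largest number of spans that contain a common column. We consider

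$$
z^*=\min\Big\{\sum_{e=1}^n c_e(x_e)\ \Big|\ Ax=b,\ \ 0\le x\le U,\ \ x \text{ integer}\Big\} \tag{1}
$$

under the following assumptions.

- $A$ is totally unimodular, and $b$ and $U$ are integer vectors.
- Each $c_e$ is a non-decreasing function from $\{0,\dots,U_e\}$ to the non-negative integers.
- Each $c_e$ can be evaluated in polynomial time.

The size $N$ of an instance is $mn$ plus the total binary length of the numbers $b_i$, $U_e$ and $c_e(U_e)$.

Set-up costs are jumps of $c_e$ between 0 and 1, so they need no binary variables. An inventory that may be negative is written as stock minus backlog. With the variables ordered by period, the single-item problem has width at most 2.

Feasibility of (1) can be decided by linear programming. We assume that (1) is feasible and fix an arbitrary feasible solution $x^0$, which serves only as an origin. We also fix a rational $\epsilon\in(0,1]$.

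## 2 A dynamic programming algorithm

The algorithm does not choose the values of the variables. It chooses upper bounds on them, and pays as if these bounds were attained. The values are found by linear programming at the very end.

### 2.1 Preliminaries

For each $e$ we construct a set $\Theta_e$ of *levels*, which initially contains only 0. Starting from $\xi=0$, find by binary search the largest $\theta\le U_e$ with $c_e(\theta)\le(1+\epsilon)c_e(\xi)$. Add $\theta$ to $\Theta_e$, and repeat with $\xi=\theta+1$ until $\theta=U_e$. Then $|\Theta_e|=\mathcal O(N/\epsilon)$, and rounding a value up to the next level multiplies its cost by at most $1+\epsilon$.

A *window* is a non-empty set of consecutive columns $W=(s,t]=\{s+1,\dots,t\}$. For $0\le q\le n$, let $X_q$ be the set of rows that have a non-zero entry both in a column $e\le q$ and in a column $e>q$. Thus $|X_q|\le k$ and $X_0=X_n=\emptyset$. The *boundary* of $W$ is $\partial W=X_s\cup X_t$. A row is *interior* to $W$ if its span lies in $W$. A row with a non-zero entry in $W$ is either interior to $W$ or in $\partial W$, and not both.

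We write $d_W$ for the restriction of a vector $d$ to $W$, and $A_Wd=\sum_{e\in W}A_ed_e$. For a set $X$ of rows, $\mathbb R^X$ is the space of vectors in $\mathbb R^m$ that vanish outside $X$.

A *plan* on $W$ is an integer vector $x$ with $0\le x\le U_W$ that satisfies the equations of the rows interior to $W$. Its *balance* is
$$\rho_W(x)=A_W(x-x^0)\in\mathbb R^{\partial W}.$$
A *design* on $W$ is a vector $u\in\prod_{e\in W}\Theta_e$. Its cost is $c(u)=\sum_{e\in W}c_e(u_e)$.

Let $Y=\{-1,0,1\}^m$, viewed as a set of row vectors. The *trace* of $y\in Y$ on $W$ is obtained by setting the entries outside $\partial W$ to zero. The set $Y(W)$ of traces has at most $9^k$ elements. With $a^+=\max\{a,0\}$, define for a design $u$ on $W$
$$
h_u(y)=\sum_{e\in W}\big(u_e\,(yA_e)^+-x^0_e\,yA_e\big),
$$
$$
p_u(y)=\min\{h_u(y')\mid y'\in Y \text{ differs from } y \text{ only in rows interior to } W\}.
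$$
In a network, $p_u(y)$ plays the role of a minimum cut with the boundary nodes on prescribed sides. It is non-decreasing in $u$ and depends only on the trace of $y$. It can be computed in $2^{\mathcal O(k)}N^{\mathcal O(1)}$ time by scanning the columns, remembering the entries of $y'$ in the rows whose span contains the current column.

A design $u$ *covers* a plan $x$ on $W$ if $p_u(y)\ge y\rho_W(x)$ for all $y\in Y$. This does not require $u\ge x$.

We need three standard consequences of total unimodularity (see Schrijver 1986).

**Lemma 1** *Every $y\in\mathbb R^m$ is a non-negative combination of vectors $y'\in Y$ such that, for each $e$, the number $y'A_e$ equals either $0$ or the sign of $yA_e$.*

**Proof.** Consider the real vectors $y'$ for which each entry of $(y',y'A)$ is zero or has the sign of the corresponding entry of $(y,yA)$. They form a pointed polyhedral cone that contains $y$. The matrix $(I,A)$ is totally unimodular. By Cramer's rule, each extreme ray therefore has a generator $y'$ for which all entries of $(y',y'A)$ are $0$ or $\pm1$. □

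**Lemma 2** *If a design $u$ on $(0,n]$ covers some plan, then (1) has a feasible solution $x\le u$, and one can be found in polynomial time.*

**Proof.** The boundary is empty, so $h_u(y)\ge0$ for all $y\in Y$. By Lemma 1 this holds for all real $y$. Since $h_u(y)=\max_{0\le x\le u}yAx-yb$, no hyperplane separates $b$ from $\{Ax\mid 0\le x\le u\}$. Hence $\{x\mid Ax=b,\ 0\le x\le u\}$ is non-empty, and its vertices are integer. □

**Lemma 3** *Let $B$ be totally unimodular with at most $n$ columns. Let $f_0,f_1,\dots,f_R$ be linear functions with integer coefficients of absolute value at most $k$. Suppose that $Bd=0$ and $f_1(d)=\dots=f_R(d)=0$ together imply $f_0(d)=0$. Then there are integers $\lambda_0\ge1$ and $\lambda_1,\dots,\lambda_R$, all of absolute value at most $(kn)^R$, such that*
$$\lambda_0f_0(d)=\sum_{i=1}^R\lambda_if_i(d)\qquad\text{whenever } Bd=0.$$

**Proof.** The function $f_0$ lies in the span of $f_1,\dots,f_R$ and the rows of $B$. Choose a basis among these vectors and express $f_0$ in it by Cramer's rule. The denominator, and the numerator belonging to each $f_i$, is a determinant with at most $R$ rows that do not come from $B$. Each such row has absolute sum at most $kn$. Expanding along these rows bounds the determinant by $(kn)^R$. □

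### 2.2 The recursion formulas

We use the parameters
$$
r=\lceil 4k9^k/\epsilon\rceil,\qquad R=(2k+3)(2r)^{k+1},\qquad Q=(kn)^R,\qquad M=nRQ.
$$
Note that $r$ and $R$ depend only on $k$ and $\epsilon$. Let $\ell$ be the smallest positive integer for which $\eta=2^{1-\ell}$ satisfies $\eta(M+2)\le1/n$. The *budgets* are $0,1,2,4,8,\dots$, up to the first power of two that is at least $2\sum_ec_e(U_e)$.

We compute a list $\mathcal L(H)$ of designs for every window $H$, in order of increasing length. Once $\mathcal L(K)$ is known, we compute for each $y\in Y(K)$ and each budget $\beta$
$$
F_K(y,\beta)=\max\{p_u(y)\mid u\in\mathcal L(K),\ c(u)\le\beta\}, \tag{2}
$$
provided that the set is non-empty. This is the analogue of the largest affordable inventory of Van Hoesel and Wagelmans. Here these maxima serve only to decide where the algorithm has to be precise.

Consider a window $H=(s,\bar t\,]$. Its *base numbers* are

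- the values $F_K(y,\beta)$ for all windows $K\subsetneq H$, and
- the values $\theta-x^0_e$ for $e\in H$ and $\theta\in\Theta_e$.

Its *anchors* are the integers
$$
\Big\lfloor\frac{\lambda_1a_1+\dots+\lambda_Ra_R}{\lambda_0}\Big\rfloor, \tag{3}
$$
where $a_1,\dots,a_R$ are base numbers, and $\lambda_0\ge1$ and $\lambda_1,\dots,\lambda_R$ are integers of absolute value at most $Q$.

Two integers $p$ and $p'$ are *similar* if, for every anchor $a$, the numbers $p-a$ and $p'-a$ have the same sign, and their absolute values have the same binary length and the same $\ell$ leading bits. Numbers with fewer than $\ell$ bits must agree completely. Similarity is an equivalence relation, and it implies
$$
|p-p'|\le\eta\,|p-a|\qquad\text{for every anchor } a. \tag{4}
$$
Two designs $u,u'$ on $(s,t]$ are *equivalent* if $p_u(y)$ and $p_{u'}(y)$ are similar for every trace $y$ on $(s,t]$.

Let $\mathcal D_s$ consist of the empty design. For $t=s+1,\dots,\bar t$, obtain $\mathcal D_t$ as follows.

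1. Extend every design in $\mathcal D_{t-1}$ by every level in $\Theta_t$.
2. If $t<\bar t$, keep only one cheapest design from each equivalence class.

Finally, put $\mathcal L(H)=\mathcal D_{\bar t}$.

### 2.3 Complexity

**Proposition 4** *All lists can be computed in $N^{\mathcal O(9^kR^2)}$ time.*

**Proof.** A window has $\mathcal O(n^29^kN+nN/\epsilon)$ base numbers, however long the earlier lists are. Hence it has $N^{\mathcal O(R^2)}$ anchors. The base numbers and the values $p_u(y)$ have absolute value at most $2k\sum_eU_e$. Each anchor divides this range into $N^{\mathcal O(R)}$ intervals, because $2^\ell=\mathcal O(nM)$. The common refinement of these partitions has at most as many intervals as all of them together, which is $N^{\mathcal O(R^2)}$. There are at most $9^k$ traces, so there are $N^{\mathcal O(9^kR^2)}$ equivalence classes. The work per window is polynomial in this bound, and there are at most $n^2$ windows. □

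## 3 Buying spare capacity

Call $\mathcal L(K)$ *good* if, for every plan $x$ on $K$ and every design $v\ge x$ on $K$, it contains a design that covers $x$ and costs at most $(1+\epsilon)c(v)$. We shall prove by induction that all lists are good.

Throughout this section we fix a window $H$, a plan $x$ on $H$ and a design $v\ge x$ on $H$. We assume that $\mathcal L(K)$ is good for every window $K\subsetneq H$. The constructions in this section are used only in the analysis.

For a design $u$ on $H$, define the *slack* of $y\in Y$ as
$$
\sigma_u(y)=h_u(y)-y\rho_H(x)=\sum_{e\in H}\big((u_e-x_e)(yA_e)^++x_e(-yA_e)^+\big). \tag{5}
$$
If $u\ge x$, every term is non-negative. Our aim is to enlarge $v$ slightly, so that $y\rho_W(x)$ is near an anchor whenever $y$ has little slack.

### 3.1 Flexible directions

Let $u\ge v$ be a design on $H$ and let $\Delta\ge0$ be an integer. For $e\in H$, call the vector $A_e$ *open* if $u_e-x_e>\Delta$, and call $-A_e$ *open* if $x_e>\Delta$. Let $C$ be the convex cone generated by the open vectors. The *flexible space* is
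$$V=V(u,\Delta)=C\cap(-C).$$
It can only grow when $u$ increases or $\Delta$ decreases.

**Lemma 5**

*(a) $V$ is spanned by columns of $A$.*

*(b) If $y\in Y$ and $\sigma_u(y)\le\Delta$, then $yw=0$ for all $w\in V$.*

*(c) If $e\in H$ and $A_e\notin V$, then $|x_e-\theta|\le\Delta$ for some $\theta\in\Theta_e$.*

**Proof.** (a) Let $w\in V$, and write both $w$ and $-w$ as non-negative combinations of open vectors. The two combinations add up to zero. Hence the negative of every vector that is used lies in $C$, and so the vector itself lies in $V$.

(b) Every term of (5) is at most $\Delta$, and $yA_e$ is an integer. Thus $yg\le0$ for every open vector $g$, and hence for every $g\in C$. Apply this to $w$ and $-w$.

(c) Otherwise $u_e-x_e>\Delta$ and $x_e>\Delta$, so both $A_e$ and $-A_e$ are open. □

Next we show what can be gained by spending money inside a window $K\subsetneq H$. Let $\beta_K$ be the smallest budget that is at least $2c(v_K)$, so that $\beta_K\le4c(v_K)$. Since $x_K$ is a plan on $K$ and $\mathcal L(K)$ is good, $F_K(y,\beta_K)$ is defined and is at least $y\rho_K(x)$ for every $y\in Y(K)$. Call the trace $y$ *tight for $K$* if
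$$
F_K(y,\beta_K)-y\rho_K(x)\le n\Delta,
$$
and put
$$
Z_K(\Delta)=\{w\in\mathbb R^{\partial K}\mid yw=0\text{ for all } y \text{ that are tight for } K\}.
$$
Informally, the numbers (2) locate the balance $\rho_K(x)$, except in the directions of $Z_K(\Delta)$. These remaining directions can all be made flexible.

**Lemma 6** *For each window $K\subsetneq H$ there is a design $\bar u^K$ on $K$ with $c(\bar u^K)\le4\cdot9^kc(v_K)$ and the following property. If $u\ge v$ and $u_K\ge\bar u^K$, then $Z_K(\Delta)\subseteq V(u,\Delta)$ for every $\Delta$.*

**Proof.** For each $y\in Y(K)$ take a design that attains $F_K(y,\beta_K)$. Let $\bar u^K$ be the componentwise maximum of these designs. It costs at most $9^k\beta_K$.

Since $Z_K(\Delta)$ is a subspace, it suffices to show that it lies in $C$. Suppose that $w\in Z_K(\Delta)\setminus C$. By Farkas' lemma there is a $y$ with $yw>0$ and $yg\le0$ for all open $g$. By Lemma 1 we may assume that $y\in Y$ and that $yA_e\in\{-1,0,1\}$ for all $e$. Each term of (5) is then at most $\Delta$. If $\bar y$ is the trace of $y$ on $K$, we obtain
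$$
F_K(\bar y,\beta_K)\le p_{u_K}(y)\le h_{u_K}(y)\le \bar y\rho_K(x)+n\Delta .
$$
So $\bar y$ is tight for $K$, and $yw=\bar yw=0$. This is a contradiction. □

### 3.2 The purchases and their cost

We cannot afford $\bar u^K$ everywhere. We buy it only when it gives new flexibility throughout a window that is much more expensive than $K$.

Let $E_q^-$ be the space spanned by the unit vectors of the rows that have a non-zero entry in a column $e\le q$. Define $E_q^+$ in the same way for the columns $e>q$. Then $E_q^-$ increases with $q$, $E_q^+$ decreases with $q$, and $E_q^-\cap E_q^+=\mathbb R^{X_q}$. For $s\le t$, define the *persistent space*
$$
\Pi(s,t)=(E_s^-+V)\cap(E_t^++V),
$$
and write $\Pi(W)=\Pi(s,t)$ for $W=(s,t]$. Modulo the flexible space, its elements can be represented both on the left of $W$ and on the right of $W$.

**Lemma 7** *If $K\subseteq W$, then $V\subseteq\Pi(W)\subseteq\Pi(K)$. Moreover, $\Pi(W)\subseteq\mathbb R^{X_q}+V$ for every $q\in W$.*

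**Proof.** The first statement follows from the monotonicity of $E_q^-$ and $E_q^+$, and so does $\Pi(W)\subseteq\Pi(q,q)$. Let $w\in\Pi(q,q)$. Then $w$ is congruent modulo $V$ to some $w^-\in E_q^-$ and to some $w^+\in E_q^+$. Every column of $A$ lies in $E_q^-$ or in $E_q^+$. By Lemma 5(a), we can therefore write $w^--w^+=g^-+g^+$ with $g^\pm\in V\cap E_q^\pm$. The vector $w^--g^-=w^++g^+$ lies in $\mathbb R^{X_q}$ and is congruent to $w$. □

Call a window $K\subseteq W$ *useful for $W$* if
$$Z_K(\Delta)\cap\Pi(W)\not\subseteq V.$$
Start with $u=v$. For $\Delta=k\sum_eU_e,\dots,1,0$, in this order, carry out the following phase.

> **Phase $\Delta$.** As long as some window $W\subsetneq H$ contains $r$ pairwise disjoint windows that are useful for $W$, choose among these $r$ windows a window $K$ with smallest $c(v_K)$. Replace $u_K$ by the componentwise maximum of $u_K$ and $\bar u^K$. We call this a *purchase for $W$*.

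The spaces $V$ and $\Pi$ always refer to the current $u$ and $\Delta$.

**Proposition 8** *The procedure terminates, and the final design $u^*$ satisfies $c(u^*)\le(1+\epsilon)c(v)$.*

**Proof.** The space $V$ never shrinks during the procedure. Consider a purchase for $W$, and let $V$ and $V'$ be the flexible spaces before and after it. Before the purchase there is a vector $w\in Z_K(\Delta)\cap\Pi(W)$ with $w\notin V$. By Lemma 6, $w\in V'$.

Let $q\in W$. By Lemma 7, $w$ is congruent modulo $V$ to a vector in $\mathbb R^{X_q}$. That vector lies in $V'\setminus V$. So the purchase increases $\dim(V\cap\mathbb R^{X_q})$, which is at most $k$. It follows that, over all phases together, each column belongs to the window $W$ of at most $k$ purchases.

A purchase for $W$ costs at most $4\cdot9^kc(v_W)/r$. The total cost of the purchases is therefore at most $4k9^kc(v)/r\le\epsilon\,c(v)$. □

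### 3.3 Locating the balances

Let $u$ and $V$ be as they are at the end of some phase $\Delta$. A *test* is a linear function on $\mathbb R^H$ of one of two kinds:

- $f(d)=d_e$, where $e\in H$ and $A_e\notin V$;
- $f(d)=yA_Kd$, where $K\subsetneq H$ and $y$ is tight for $K$.

The coefficients of a test are integers of absolute value at most $k$, because a column of $A$ has at most $k$ non-zero entries. By Lemma 5(c) and the definition of tightness, every test $f$ has a base number $a$ with
$$
|f(x-x^0_H)-a|\le n\Delta. \tag{6}
$$

Let $B$ be the submatrix of $A$ formed by the columns of $H$ and the rows interior to $H$. If $Bd=0$, then $A_Wd\in\mathbb R^{\partial W}$ for every window $W\subseteq H$. A set of tests *controls* $W$ if $A_Wd\in V$ for every $d$ with $Bd=0$ on which all these tests vanish.

A single column is controlled by at most one test. If a window is partitioned into smaller windows, then it is controlled by the union of sets that control the parts.

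**Proposition 9** *At the end of each phase, every window $W\subsetneq H$ is controlled by at most $R$ tests.*

**Proof.** Let $j(W)=\dim\Pi(W)-\dim V$. By Lemma 7, $0\le j(W)\le k$. Define
$$R_{k+1}=0,\qquad R_j=r\,(2R_{j+1}+2k+3)\quad\text{for } j=k,\dots,0.$$
Then $R_k\le\dots\le R_0\le R$. We prove by downward induction on $j=j(W)$ that $R_j$ tests suffice. For $j=k+1$ there is nothing to prove.

Scan $W$ from left to right. Mark a column whenever it is the last column of a window that is useful for $W$ and contains no earlier mark. The windows that cause the marks are disjoint, and the phase has ended, so there are at most $r-1$ marks. The unmarked columns form at most $r$ maximal windows, and none of these is useful for $W$. It suffices to control each such window $K=(s,t]$ by $2R_{j+1}+2k+2$ tests.

If $j(K)>j$, this follows from the induction hypothesis. Otherwise $\Pi(K)=\Pi(W)$, and we denote this space by $\Pi$.

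Let $K'=(s,t']$ be the shortest initial window of $K$ with $\Pi(K')=\Pi$. Deleting its last column leaves either nothing or a window with a strictly larger persistent space. Hence $K'$ is controlled by at most $R_{j+1}+1$ tests. The same holds for the shortest final window $K''=(s',t]$ of $K$ with $\Pi(K'')=\Pi$. Take these two sets of tests. Add the tests $yA_Kd$ for a maximal linearly independent set of traces $y$ that are tight for $K$. At most $|\partial K|\le2k$ tests are added.

Suppose that $Bd=0$ and that all the chosen tests vanish on $d$. Put $w=A_Kd$. The added tests give $w\in Z_K(\Delta)$. We show that also $w\in\Pi$. Write
$$w=w_1+w_2,\qquad w_1\in\mathbb R^{X_s}\subseteq E_s^-,\qquad w_2\in\mathbb R^{X_t}\subseteq E_t^+.$$
We have $A_{K'}d\in V$, and the columns of $K\setminus K'$ lie in $E_{t'}^+$. Thus $w\in E_{t'}^++V$. Since $w_2\in E_t^+\subseteq E_{t'}^+$, it follows that
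$$w_1\in E_s^-\cap(E_{t'}^++V)\subseteq\Pi(K')=\Pi.$$
In the same way, $A_{K''}d\in V$ gives $w\in E_{s'}^-+V$. Since $w_1\in E_s^-\subseteq E_{s'}^-$, we get
$$w_2\in(E_{s'}^-+V)\cap E_t^+\subseteq\Pi(K'')=\Pi.$$
Hence $w\in Z_K(\Delta)\cap\Pi(W)$. As $K$ is not useful for $W$, this implies $w\in V$. □

We can now prove the structural result.

**Theorem 10** *Let $x$ be a plan and $v\ge x$ a design on $H$, and suppose that $\mathcal L(K)$ is good for all $K\subsetneq H$. Then there is a design $u^*\ge v$ with $c(u^*)\le(1+\epsilon)c(v)$ and the following property. For every window $W\subsetneq H$ and every $y\in Y$, some anchor $a$ of $H$ satisfies*
$$|y\rho_W(x)-a|\le M\sigma_{u^*}(y).$$

**Proof.** Take $u^*$ from Proposition 8, and put $\Delta=\sigma_{u^*}(y)$. By (5), this is an integer between $0$ and $k\sum_eU_e$. Let $u\le u^*$ be the design at the end of phase $\Delta$. Then $\sigma_u(y)\le\Delta$, so $y$ vanishes on $V(u,\Delta)$ by Lemma 5(b).

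Let $f_1,\dots,f_R$ be tests that control $W$ at that moment. If fewer are needed, we fill up with the zero function, which satisfies (6) for the base number $F_W(0,\beta_W)$ or can simply be given the multiplier $0$ below. The function $f_0(d)=yA_Wd$ vanishes whenever $Bd=0$ and all these tests vanish. Apply Lemma 3 with $d=x-x^0_H$, which satisfies $Bd=0$:
$$y\rho_W(x)=\frac1{\lambda_0}\sum_{i=1}^R\lambda_if_i(x-x^0_H).$$
Replace each test value by a base number according to (6). This changes the right-hand side by at most $RQn\Delta=M\Delta$. Both $y\rho_W(x)$ and $M\Delta$ are integers, so the bound still holds after rounding down. The result is an anchor of the form (3). □

In particular, if $y$ has no slack, then $y\rho_W(x)$ is itself an anchor.

## 4 The polynomial time approximation scheme

### 4.1 Description and correctness

The scheme has three steps.

1. Compute $x^0$ and the levels.
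2. Compute the lists $\mathcal L(H)$ as in Subsection 2.2.
3. For each $u\in\mathcal L((0,n])$, look for a feasible solution $x\le u$ by linear programming. Return the cheapest solution found.

It remains to show that discarding equivalent designs never uses more slack than is available.

**Proposition 11** *Every list $\mathcal L(H)$ is good.*

**Proof.** We use induction on the length of $H=(s,\bar t\,]$. Fix a plan $x$ and a design $v\ge x$ on $H$, and let $u^*$ be given by Theorem 10. For a window of length one, the hypothesis of that theorem is vacuous.

Write $W_t=(s,t]$ for $s\le t\le\bar t$, where $W_s$ is empty and has no interior rows. For a design $u$ on $W_t$, let $u\oplus u^*$ be the design on $H$ that equals $u$ on $W_t$ and $u^*$ elsewhere. Define
$$
\mu_t(u,y)=\min\{\sigma_{u\oplus u^*}(y')\mid y'\in Y\text{ differs from }y\text{ only in rows interior to }W_t\},
$$
and put $\tau_t(y)=\mu_t(u^*_{W_t},y)$. Let $S_t(y)$ be the sum of the terms of $\sigma_{u^*}(y)$ in (5) with $e>t$. Neither $S_t(y)$ nor $y\rho_{W_t}(x)$ depends on the entries of $y$ in rows interior to $W_t$. Therefore
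$$
\mu_t(u,y)=p_u(y)-y\rho_{W_t}(x)+S_t(y),\qquad 0\le S_t(y)\le\tau_t(y). \tag{7}
$$

Let $\alpha_t=1-(t-s)/n$. We claim that, for $s\le t<\bar t$, there is a design $u^t\in\mathcal D_t$ with
$$
c(u^t)\le c(u^*_{W_t})\qquad\text{and}\qquad\mu_t(u^t,y)\ge\alpha_t\tau_t(y)\quad\text{for all }y\in Y. \tag{8}
$$
For $t=s$ this holds with equality.

Suppose that (8) holds for $t-1$, where $t\le\bar t$. Let $\tilde u$ be the extension of $u^{t-1}$ by the level $u^*_t$. Then $c(\tilde u)\le c(u^*_{W_t})$ and $\tilde u\oplus u^*=u^{t-1}\oplus u^*$. If $y'$ attains $\mu_t(\tilde u,y)$, then
$$
\mu_t(\tilde u,y)\ge\mu_{t-1}(u^{t-1},y')\ge\alpha_{t-1}\tau_{t-1}(y')\ge\alpha_{t-1}\tau_t(y). \tag{9}
$$
The last inequality holds because rows interior to $W_{t-1}$ are interior to $W_t$.

Assume first that $t<\bar t$. Let $u^t$ be the design that is kept from the class of $\tilde u$. It costs no more than $\tilde u$. Fix $y$, and abbreviate $\mu=\mu_t(\tilde u,y)$ and $\tau=\tau_t(y)$. By (9), $\mu\ge0$.

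Apply Theorem 10 to $W_t$ and to a vector that attains $\tau$. This vector has the same trace on $W_t$ as $y$, so we obtain an anchor $a$ with $|y\rho_{W_t}(x)-a|\le M\tau$. By (7),
$$|p_{\tilde u}(y)-a|\le|\mu-S_t(y)|+M\tau\le\mu+(M+1)\tau .$$
Now (4), (7) and (9) give
$$
\mu_t(u^t,y)\ge(1-\eta)\mu-\eta(M+1)\tau\ge\big(\alpha_{t-1}-\eta(M+2)\big)\tau\ge\alpha_t\tau .
$$
This proves (8).

For $t=\bar t$ nothing is discarded, so $\tilde u\in\mathcal L(H)$. Since $S_{\bar t}(y)=0$, (7) and (9) show that $\tilde u$ covers $x$. Its cost is at most $c(u^*)\le(1+\epsilon)c(v)$. □

### 4.2 The main result

**Theorem 12** *Consider problem (1) with a totally unimodular matrix of width $k$ and costs as in Section 1. There is a deterministic algorithm that, for any $\epsilon\in(0,1]$, either detects infeasibility or finds a feasible solution of cost at most $(1+\epsilon)z^*$. Its running time is*
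$$N^{\,2^{\mathcal O(k^2)}/\epsilon^{2k+2}}.$$
*In particular, it is a polynomial time approximation scheme for every fixed $k$.*

**Proof.** Let $x$ be optimal, and round it up to a design $v$. Then $c(v)\le(1+\epsilon)z^*$. By Proposition 11, $\mathcal L((0,n])$ contains a design $u$ that covers $x$ and costs at most $(1+\epsilon)^2z^*$. By Lemma 2, Step 3 finds a feasible solution below $u$. By monotonicity, this solution costs at most $c(u)$.

Running the scheme with $\epsilon/3$ in place of $\epsilon$ gives the stated guarantee. The time bound follows from Proposition 4, because $9^kR^2\le2^{\mathcal O(k^2)}/\epsilon^{2k+2}$. □

## 5 Special cases and limitations

In this section all data and quantities are integer. All cost functions satisfy the assumptions of Section 1, with stock and backlog treated as separate variables.

### 5.1 Networks, multiple items and multiple echelons

A path decomposition of a graph is a sequence of node sets, called bags. Both ends of each arc lie in a common bag, and the bags that contain a given node are consecutive. The pathwidth is at most $w$ if there is such a sequence with bags of at most $w+1$ nodes. For fixed $w$, the sequence can be found in polynomial time (Bodlaender 1996).

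Assign each arc to a bag that contains its ends, and order the arcs by their bags. The node-arc incidence matrix is totally unimodular, and with this order it has width at most $w+1$. Theorem 12 gives the following result.

**Theorem 13** *For every fixed $w$, there is a PTAS for the minimum cost flow problem with non-negative, non-decreasing arc costs in directed networks of pathwidth at most $w$. The supplies, demands and arc capacities may be arbitrary integers given in binary.*

Now consider a supply chain with at most $P$ nodes per period and one common source. Suppose that every arc either is incident with the source or joins two nodes at most $L$ periods apart. The source together with the nodes of $L+1$ consecutive periods forms a bag, so the pathwidth is at most $(L+1)P$. This includes serial systems, distribution systems, and several plants with transshipment. Backlog and lost sales are represented by additional arcs.

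In the *multi-item problem*, $P$ items have their own demands, production costs and holding-backlogging costs. The total amount produced in period $t$ may not exceed a capacity $C_t$, and there are no set-up times. Introduce a machine node for each period. It is fed from the source by an arc of capacity $C_t$, and it has an arc to the inventory node of each item in that period. The feeding arc may carry a joint set-up cost or an overtime cost. This is a supply chain with $P+1$ nodes per period and $L=1$.

Start-up and reservation costs of the machine (Karmarkar, Kekre and Kekre 1987) require two more nodes $a_t$ and $a'_t$ per period. The arc from the source to $a_t$ has the start-up cost as a fixed charge, and the arc $(a_t,a'_t)$ has the reservation cost. The arc $(a'_t,a_{t+1})$ is free, and the machine node is fed from $a'_t$. A schedule gives a flow of no greater cost if the output of each run enters in the first period of that run. Conversely, a flow gives a schedule of no greater cost if the machine is on exactly when $(a_t,a'_t)$ is used.

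**Theorem 14** *Suppose that the costs are non-negative and non-decreasing, and that costs and capacities vary arbitrarily over time. Then there is a PTAS for the multi-item problem with a fixed number of items, also with joint set-up, start-up and reservation costs. There is also a PTAS for the supply chains described above, for fixed $P$ and $L$.*

### 5.2 Assembly systems

Assembly does not conserve flow, so here we use Theorem 12 directly. Item 1 is the end product, and its cumulative demand up to period $t$ is $D_t$. Each item $i\in\{2,\dots,P\}$ has one successor $\pi(i)$, and one unit of $i$ goes into each unit of $\pi(i)$. Lead times are zero. Every item has its own capacity in every period.

Let $x_{it}$ be the production, $I_{it}$ the stock and $G_{it}$ the cumulative production of item $i$, with $G_{i0}=0$. Let $J_t$ be the backlog of the end product, with $J_T=0$. The equations are
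$$
x_{it}=G_{it}-G_{i,t-1},\qquad I_{it}=G_{it}-G_{\pi(i),t}\ \ (i\ge2),\qquad I_{1t}-J_t=G_{1t}-D_t .
$$
The variables $G_{it}$ have zero cost. All variables are bounded by the total capacity or by the total demand.

In the columns of the variables $G_{it}$, each row has at most one entry $+1$ and at most one entry $-1$. All other columns are signed unit vectors. Hence the matrix is totally unimodular. If the variables are ordered by period, its width is at most $3P$.

**Theorem 15** *For every fixed number of items, the assembly problem described above, with non-negative and non-decreasing costs, has a PTAS.*

### 5.3 The degree must depend on the accuracy

For one item the running time can be made polynomial in $1/\epsilon$. This is no longer so for two items. Part (a) below restates an observation on two-source transportation problems (see Chen, Li and Liang 2025). Part (b) uses the familiar difficulty of choosing one number from each of $q$ lists with a prescribed sum (compare Pătraşcu and Williams 2010).

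**Theorem 16** *Consider the multi-item problem without backlogging, with only time-varying item set-up costs and linear holding costs.*

*(a) For two items there is no fully polynomial approximation scheme, unless P = NP.*

*(b) For three items there is no approximation scheme with running time $f(\epsilon)N^{o(1/\epsilon)}$, for any function $f$, unless the Exponential Time Hypothesis fails.*

**Proof.** (a) Take a PARTITION instance with positive numbers $C_1,\dots,C_T$ of even sum, and use these numbers as capacities. Each item has demand $\frac12\sum_tC_t$ in period $T$. Every set-up costs 1 and holding is free. All capacity must be used. Hence the optimum is $T$ if a partition exists, and at least $T+1$ otherwise. Accuracy $\epsilon=1/(T+1)$ distinguishes the two cases.

(b) Let $q$ lists of non-negative integers and a target $S$ be given. Let $D$ be the largest number in the lists. We may assume that $0\le S\le qD$. We construct one block of periods for each list. For a list $a_1<\dots<a_l$, put $a_{l+1}=D$. Its block consists of the following periods, in this order.

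| Period | Capacity | Demand for item 3 | Set-up costs |
|---|---|---|---|
| opening | $D$ | $a_1$ | 0 for items 1 and 3 |
| choice $i=1,\dots,l$ | $D+1+a_i$ | $a_{i+1}-a_i$ | 1 for item 3 |
| closing | $2D$ | $2D+1$ | 0 for items 2 and 3 |

Every other set-up costs $q+1$. Holding a unit of item 3 at the end of a closing period also costs $q+1$, and all other holding is free. Items 1 and 2 have demand only in the last period, equal to $qD-S$ and $2S$ respectively. We claim that a solution of cost at most $q$ exists if and only if one number can be chosen from each list so that the sum is $S$.

Suppose that such a choice exists. In a block with chosen number $a=a_i$, produce item 3 as follows: $a$ units in the opening period, $D+1+a$ units in choice period $i$, and $2D-2a$ units in the closing period. This meets its demands on time. It leaves capacity $D-a$ for item 1 and $2a$ for item 2. Summed over the blocks, these amounts are exactly their demands. The cost is $q$.

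Conversely, consider a solution of cost at most $q$. It carries no stock of item 3 from one block to the next. Each block needs $3D+1$ units of item 3, while its opening and closing periods together have capacity $3D$. So each block uses at least one choice period, and hence exactly one.

Let $a^j$ be the corresponding number in block $j$, and let $g_j$ be the production of item 3 in its opening period. The demand before the chosen period is $a^j$, so $g_j\ge a^j$. The demand for item 1 forces $\sum_jg_j\le S$. At least $2D-g_j-a^j$ units of item 3 are made in the closing period, which leaves at most $g_j+a^j$ for item 2. Therefore
$$2S\le\sum_j(g_j+a^j)\le S+\sum_ja^j\le 2S,$$
and $\sum_ja^j=S$. This proves the claim. Accuracy $\epsilon=1/(q+1)$ thus decides whether the choice exists.

Under the Exponential Time Hypothesis there is a $\delta>0$ such that SUBSET SUM with $\nu$ numbers of $\mathcal O(\nu)$ bits cannot be solved in $\mathcal O(2^{\delta\nu})$ time. This follows from the sparsification lemma of Impagliazzo, Paturi and Zane (2001) and the standard reduction from 3-SAT.

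Divide the $\nu$ numbers into $q$ groups of nearly equal size, and list the subset sums of each group. For fixed $q$, the resulting lot-sizing instance has size $2^{\nu/q}\nu^{\mathcal O(1)}$. A scheme as in (b) would solve it in $2^{\nu\cdot o(q)/q}\nu^{\mathcal O(1)}$ time. For a sufficiently large constant $q$ this is $\mathcal O(2^{\delta\nu})$, a contradiction. □

The restriction on the number of items in Theorem 14 cannot be dropped either. Given a SET COVER instance, let the periods be the sets, each with ample capacity and joint set-up cost 1. Let the items be the elements, each with unit demand in the last period and no holding cost. An item set-up is free if the set contains the element, and prohibitively expensive otherwise. Thus, for an unbounded number of items, no constant guarantee is possible unless P = NP (see Dinur and Steurer 2014).

## 6 Concluding remarks

A one-dimensional state is not needed to approximate capacitated lot-sizing problems arbitrarily well with exact feasibility. Monotone separable costs, total unimodularity and fixed width are enough. What is lost in passing from one item to two is the polynomial dependence on $1/\epsilon$.

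The scheme settles a question of complexity, and its exponent is far too large for computation. Three questions remain open. First, for fixed width our exponent is polynomial in $1/\epsilon$, whereas the lower bound is linear. Second, our analysis uses the linear order of the columns, and we do not know whether Theorem 13 holds for bounded treewidth. Third, we have not treated set-up times or general bills of materials, whose usual formulations are not totally unimodular.
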